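# Parameter Stability Requires Memory-loss: Three Results on Chaotic Driven Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computer built from a driven dynamical system has to tolerate small errors in its own design. Memory-loss, in the form of the echo state property, guarantees this tolerance, but in general it is not necessary for it. Can a chaotic recurrent network be stable under changes of its weights without forgetting its internal state? Do the weights that forget end at a sharp boundary? We answer both questions in the negative for chaotic tanh networks of any size with Gaussian input, under a non-degeneracy condition on the reservoir and with sufficiently many input channels. For almost every input, the weights with the echo state property form a dense $G_\delta$ set of Lebesgue measure zero *inside the chaotic phase*. The encoding of the input is continuous at exactly these weights. The proof shows that tiny changes of the input can make a chaotic network contract, and that finitely many weights can imitate such changes on all time scales.

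## 1. Introduction

A physical or biological network never has exactly its nominal connection strengths. If it is to compute, its response to a stimulus should change little when these strengths change little. Manjunath [1] formulated this requirement for driven systems $x_{n+1}=g(\alpha,u_n,x_n)$ on a compact space $X$, with parameter $\alpha$ and input $\bar u=(u_n)_{n\in\mathbb Z}$. The *encoding* of the input is the set of states compatible with its entire past,
$$\mathcal E(\alpha,\bar u)=\bigcap_{n\ge1}g_{\alpha,u_{-1}}\circ\cdots\circ g_{\alpha,u_{-n}}(X).$$
For injective maps, the system has the *echo state property* (ESP) with respect to $\bar u$ [2, 3] exactly when this set is a point. *Parameter-related stability* at $\alpha$ means that the *parameter-encoding map* $\mathcal E(\cdot,\bar u)$ is continuous at $\alpha$ in the Hausdorff metric.

For perturbations of the input, [1] proves that stability and the ESP are equivalent in contractible systems. For perturbations of the parameter, it proves that the ESP implies stability [1, Theorem 2] and notes that the converse can fail. It defines the edge-of-criticality as a threshold at which the ESP and continuity are lost together. For vector parameters, it anticipates that this threshold is a hypersurface.

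This leaves open what happens in the chaotic networks beyond the edge. The encoding is a pullback attractor, so Baire's theorem gives continuity on some residual set of parameters [4]; see [5] for the analogous statement about inputs. That argument does not identify the set. Other continuity theorems assume an attractor built from unstable sets of hyperbolic solutions (e.g., [6]).

We identify the set of continuity points in open families of chaotic networks. It is exactly the set where the ESP holds. This is possible because the order of quantifiers matters. Each fixed chaotic network fails to have the ESP for almost every input. Yet for almost every fixed input, a topologically generic chaotic network has it.

The closest precedent we know is linear. Gorodetski and Kleptsyn [7] consider random products of $SL(2,\mathbb R)$ matrices that depend monotonically on a parameter and are not uniformly hyperbolic. They find a random dense $G_\delta$ set of parameters at which the lower Lyapunov exponent vanishes. Here the dimension is arbitrary, a change of parameter moves the chaotic orbit that generates the matrices, and the whole state space has to collapse.

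Several ideas in the proof have earlier sources. Contraction near tangencies goes back to Newhouse [8], and lowering exponents by exchanging expanding and contracting directions is the method of Bochi and Viana [9]. Control of chaos by small perturbations appears in [10], and shadowing at a nearby parameter appears for one-dimensional maps in [11].

Section 2 states the results informally, Section 3 proves them, and Section 4 discusses their consequences and limits.

## 2. Three Results on Parameter-Related Stability

We study the recurrent network
$$x_{n+1}=\tanh(Wx_n+Au_n),\qquad X=[-1,1]^N,\quad N\ge2,$$
whose parameter is the collection of weights $\alpha=(W,A)$. The inputs $u_n$ are independent standard Gaussian vectors in $\mathbb R^d$, and $\Sigma=AA^{\mathsf T}$ is positive definite. The law of the dynamics depends only on $(W,\Sigma)$. The network is *chaotic* if its top Lyapunov exponent $\lambda(W,\Sigma)$ is positive.

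We assume the following about the reservoir.

**(H)** For some $k_0$, the products $WD_{k_0}\cdots WD_1$, with $D_j$ positive diagonal matrices, cover a neighbourhood of the identity.

This excludes invariant cones, such as the one preserved by a matrix with positive entries. It is an open condition, and it holds for every nonzero multiple of an orthogonal matrix without zero entries. Section 3.6 proves this and gives explicit chaotic examples.

**(S1)** Near a chaotic network with enough input channels, and for almost every input, parameter-related stability is equivalent to the ESP. Both hold on a dense $G_\delta$ set of weights of measure zero.

**(S2)** Changes of size $\delta$ in the input can make the linearized dynamics contract on the time scale $\log(1/\delta)$, at a rate independent of $\delta$.

**(S3)** Over a time of order $d\log(1/\delta)$, such changes can be imitated by a single change of $A$ of size $\delta^{0.9}$.

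These are Theorems 1, 2 and 3. To see how they fit together, suppose that a run of large inputs has squeezed $X$ into a tiny set. By (S2) and (S3), a small adjustment of $A$ makes this set shrink further, although the network is chaotic. Later adjustments must be much finer, so as not to undo this one. When $d$ is large, the contraction gained outweighs the precision spent, and the procedure can be repeated on longer and longer time scales.

## 3. Mathematical Details and Proofs

**Theorem 1 (Equivalence of parameter-related stability and memory-loss).** *Let $W_0$ satisfy (H), let $\Sigma_0$ be positive definite, and let $\lambda(W_0,\Sigma_0)>0$. There are an open neighbourhood $\mathcal N$ of $(W_0,\Sigma_0)$ and an integer $d_0$ with the following property. For $d\ge d_0$, put*
$$\mathcal P=\{(W,A)\in\mathbb R^{N\times N}\times\mathbb R^{N\times d}:(W,AA^{\mathsf T})\in\mathcal N\}.$$
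*Then, for almost every input $\bar u$:*

1. *The set of $\alpha\in\mathcal P$ with the ESP with respect to $\bar u$ is a dense $G_\delta$ subset of $\mathcal P$ of Lebesgue measure zero.*
2. *For every $\alpha\in\mathcal P$, the map $\mathcal E(\cdot,\bar u)$ is continuous at $\alpha$ if and only if the ESP with respect to $\bar u$ holds at $\alpha$.*

*The same is true when $W$ is fixed and $A$ alone is the parameter.*

The proof is completed in Section 3.5. We work with $y_t=Wx_t$ and write
$$F(z)=W\tanh z,\qquad \xi_t=Au_t,\qquad z_t=y_t+\xi_t,\qquad y_{t+1}=F(z_t).$$
Thus $DF(z)=WD(z)$, where $D(z)=\operatorname{diag}(\operatorname{sech}^2z_j)$. The Jacobian from time $s$ to time $t$ is $J_{s,t}=DF(z_{t-1})\cdots DF(z_s)$. Singular values are written $\sigma_1\ge\dots\ge\sigma_N$.

We shrink $\mathcal N$ finitely many times. Let $\mathbb B$ be a closed ball about $0$ containing the $1$-neighbourhood of $WX$ for all $W$ under consideration, and let $\mathbb D$ be the unit ball. Constants $c,C>0$ are uniform over $\mathcal N$ and over starting points in $\mathbb B$. They do not depend on $d$, or on the integers $b$ and $m$ used below. Choices of perturbations and frames are made measurably, using the measurable selection theorem.

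Each derivative of $F$ is bounded, and for $y,y'\in\mathbb B$,
$$e^{-C(1+|\xi|)}|y-y'|\le|F(y+\xi)-F(y'+\xi)|\le C|y-y'|.\tag{1}$$
Given the past, $z_t$ is Gaussian with mean in $\mathbb B$ and covariance $\Sigma$. Hence any fixed number of consecutive $z_t$ have a conditional density that is bounded above, and bounded below on compact sets. In particular, the chain satisfies Doeblin's condition. Coupling it with the stationary chain shows that $n^{-1}\mathbb E\log\|J_{0,n}\|\to\lambda$, uniformly in the starting point.

### 3.1 Two preparatory lemmas

For a *letter* $\zeta\in\mathbb R^N$, put $g_\zeta(h)=F(\zeta+h)-F(\zeta)$. For a *word* $\zeta=(\zeta^1,\dots,\zeta^k)$, put $g_\zeta=g_{\zeta^k}\circ\cdots\circ g_{\zeta^1}$ and $M(\zeta)=Dg_\zeta(0)$. If consecutive values of $z_t$ along an orbit spell $\zeta$, then $g_\zeta$ transports displacements from that orbit.

**Lemma 3.1.** *There are $k$ and a finite union $\mathcal Z$ of closed balls in $(\mathbb R^N)^k$ such that, for all $W$ near $W_0$:*

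*(a) The map from $\zeta$ to the derivatives of $g_\zeta$ at $0$ of orders $1,2,3$ is a submersion at every point of $\mathcal Z$.*

*(b) For every $Q\in SO(N)$ there is $t\in[c,1/c]$ such that the image under $M$ of Lebesgue measure on $\mathcal Z$ has density at least $c$ on the ball of radius $c$ about $tQ$.*

**Proof.** Take $W=W_0$. The invertible $3$-jets fixing $0$ form a Lie group. Its Lie algebra $\mathfrak g$ consists of polynomial vector fields with terms of degrees $1,2,3$. For a letter $\zeta$,
$$\partial_{\zeta_j}g_\zeta=Dg_\zeta\,V_{\zeta,j},\qquad V_{\zeta,j}(h)=\Big(1-\frac{\cosh^2(\zeta_j+h_j)}{\cosh^2\zeta_j}\Big)\mathbf e_j.$$
Let $\mathfrak h\subset\mathfrak g$ be spanned by these fields and their pullbacks by all words. Pullback by $g_\zeta$ maps $\mathfrak h$ into itself, hence onto itself.

We claim that $\mathfrak h=\mathfrak g$. Differentiating the action of $g_\zeta^{-1}\circ g_{\zeta'}$ at $\zeta'=\zeta$ shows that brackets with $V_{\zeta,j}$ preserve $\mathfrak h$. So do brackets with $(g_\zeta)_*V_{\zeta,j}$. The value of this last field at $Wx$ is
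$$-(2x_j\tanh\zeta_j+x_j^2)\,W\mathbf e_j.$$
The Euler field $h\mapsto h$ is a linear combination of such fields. Therefore $\mathfrak h$ is the sum of its homogeneous parts.

Each part is invariant under the linear maps $WD(\zeta)$ and under positive scalars. By (H), it is invariant under $GL_N^+$. The part of degree $p\le3$ contains $h_1^p\mathbf e_1$, by the Taylor expansion of $V_{\zeta,1}$. So it contains $\langle a,h\rangle^pw$ whenever $\langle a,w\rangle=1$. These fields span all fields of degree $p$, which proves the claim.

Choose a word at which the jet map has maximal rank among words of all lengths. Identify the image of its derivative with a subspace $\mathfrak t\subset\mathfrak g$ by right translation. Appending any word and then one more letter cannot increase the rank. Varying that last letter therefore shows that $\mathfrak h\subset\mathfrak t$. So the chosen word is a point of submersion, as is every extension of it. By doubling the word, we may assume that its linear part $M_0$ has positive determinant.

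The powers of an open neighbourhood of the identity in $GL_N^+$ increase and exhaust that group. By (H), every $QM_0^{-1}$ with $Q\in SO(N)$ is thus a product of one fixed number of factors $WD$. After multiplication by a small positive scalar, each $D$ has the form $D(\zeta)$. So for each $Q$ there is a point of submersion, of a common length $k$, whose linear part is a positive multiple of $Q$. Take small balls about these words and use compactness of $SO(N)$. Both conclusions persist for nearby $W$. ∎

The next lemma expresses that a chaotic ensemble has dimension greater than one (compare [12]).

**Lemma 3.2.** *There are $s\in(1,2)$, an integer $L$, and weights $U_j=U_j(z_0,\dots,z_{jL-1})\in(0,1]$ such that, for two orbits with the same input and distinct starting points in $\mathbb B$,*
$$\mathbb EU_j\ge c,\qquad \mathbb E\big[U_j|y_{jL}-y'_{jL}|^{-s}\big]\le2^{-j}|y_0-y_0'|^{-s}+C.$$

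**Proof.** Divide $[0,L)$ into slots of $k+1$ times, ignoring any remainder. Call a slot successful if its values of $z_t$ lie in $\mathcal Z\times\mathbb D$. Each slot succeeds with conditional probability at least $c$.

If the first successful slot starts at $\tau$, write $J_{0,L}=J^+MJ^-$, where $J^-=J_{0,\tau}$ and $J^+=J_{\tau+k,L}$. If none succeeds, put $J^-=J_{0,L}$ and $J^+=M=I$. Define
$$w=c_0\,\sigma_N(J^-)^s\,\sigma_1(J^+)\,\sigma_N(J^+)^{s-1}.$$

In the successful case, condition on $\tau$ and on the $z_t$ with $t\notin[\tau,\tau+k)$. The remaining word has bounded density on $\mathcal Z$. For every unit vector $\theta$, Lemma 3.1(a) shows that $M\theta$ has bounded density, and $c\le|M\theta|\le C$. Hence the conditional expectation of $|J^+M\theta|^{-s}$ is at most
$$C\int_{\mathbb R}\max\{\sigma_1(J^+)|t|,c\sigma_N(J^+)\}^{-s}\,dt\le C_s\,\sigma_1(J^+)^{-1}\sigma_N(J^+)^{1-s}.$$
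So for small $c_0=c_0(s)$, independent of $L$, we have $\mathbb E[w|J_{0,L}\theta|^{-s}]\le\frac14$.

The waiting time has a geometric tail. By (1),
$$\mathbb E\log w\ge\log c_0+\mathbb E\log\|J_{0,L}\|-C(s-1)L-C,$$
with $C$ independent of $s$ and $L$. Choose $s$ close to $1$, then $L$ large, and then shrink $\mathcal N$. Since $\lambda(W_0,\Sigma_0)>0$, we obtain $\mathbb E\log w\ge1$. Also $\mathbb Ee^{|\log w|}\le C$, so $\mathbb Ew^{-p}\le1-p/2$ for some small $p>0$.

Put $r=|y_0-y_0'|$. The ratio $|y_L-y_L'|/r$ differs by at most $Cr$ from its linearization, and both have all negative moments by (1). Treating small $r$ and the remaining $r$ separately gives
$$\mathbb E[w|y_L-y_L'|^{-s}]\le\tfrac12r^{-s}+C.$$

Let $w_j$ be the weight of the $j$th block of length $L$. Set $U_0=1$ and $U_j=\min(1,U_{j-1}w_j)$. The second assertion follows by iteration. Since $U_j^{-p}\le1+U_{j-1}^{-p}w_j^{-p}$, we have $\mathbb EU_j^{-p}\le2/p$. Jensen's inequality gives the first assertion. ∎

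### 3.2 Producing a tangency

A unit decomposable $i$-vector represents an oriented $i$-plane. We show that a tiny displacement can bring such a plane arbitrarily close to tangency with a prescribed field of planes of complementary dimension. No regularity of the field is needed.

**Lemma 3.3.** *There is $c_1\in(0,1)$ with the following property. Let $b\ge1$ be an integer, $n=3bL+k$, $y\in WX$, $1\le i<N$ and $\varepsilon_0>0$. Let $e$ and $\omega(z)$, $z\in\mathbb D$, be unit decomposable $i$-vectors, with $\omega$ measurable. Let $G\subset\mathbb D$ have at least half the volume of $\mathbb D$. With probability at least $c_1$, some orbit with $|y_0-y|\le e^{-b}$ satisfies*
$$z_n\in G,\qquad|\langle\omega(z_n),(\wedge^iJ_{0,n})e\rangle|\le\varepsilon_0.$$

**Proof.** We use a second moment argument, with $y_0$ uniform in the indicated ball. Put $U=U_{3b}$. For two independent choices of $y_0$, let $r=|y_{n-k}-y'_{n-k}|$. Since $s<2\le N$, Lemma 3.2 gives
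$$\mathbb E[Ur^{-s}]\le C8^{-b}e^{2b}+C\le C.\tag{2}$$
For a small constant $r_0$ fixed below, choose a ball $V$ of diameter $r_0$ with $\mathbb E[U;\,y_{n-k}\in V]\ge c$.

For each orbit, choose an orthonormal basis $e_1,\dots,e_N$ whose first $i$ vectors span the image of the plane $e$ under $J_{0,n-k}$. Write $\zeta=(z_{n-k},\dots,z_{n-1})$, $M=M(\zeta)$ and $z=z_n$. Choose a unit vector $\nu$ such that the form
$$x\mapsto\langle\omega(z),x\wedge Me_2\wedge\dots\wedge Me_i\rangle$$
is a multiple of $\langle\nu,x\rangle$. It depends only on $z$ and $Me_2,\dots,Me_i$. Define
$$E=\{\zeta\in\mathcal Z,\ z\in G,\ |\langle\nu,Me_1\rangle|\le\varepsilon\}.$$
For $\varepsilon$ small in terms of $b$ and $\varepsilon_0$, this event implies the conclusion.

Condition on the starting points and on the inputs before time $n-k$. We prove
$$\mathbb P(E)\ge c\varepsilon,\qquad \mathbb P(E\cap E')\le C\varepsilon^2r^{-1}\log(1/r)\quad\text{if }r\le r_0.\tag{3}$$

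*The first bound.* Fix $z\in G$ and write $\omega(z)=f_1\wedge\dots\wedge f_i$ in an orthonormal basis $f_1,\dots,f_N$. Choose $Q\in SO(N)$ with $Qe_1=\pm f_N$ and $Qe_j=f_j$ for $2\le j\le i$. At $M=tQ$, the form is nonzero and $\nu=\pm f_1$ is orthogonal to $Me_1$. Fix the other columns of $M$ in a small neighbourhood of those of $tQ$. The admissible values of $Me_1$ near $tQe_1$ then have measure at least $c\varepsilon$. Apply Lemma 3.1(b) and integrate over $G$.

*Reduction of the second bound.* Write $y'_{n-k}=y_{n-k}+rv$ with $|v|=1$. Then $z'=z+g_\zeta(rv)$ and $M'=Dg_\zeta(rv)$. Set
$$S=\frac{M'-M}{r},\qquad q=\frac{g_\zeta(rv)-\frac r2(M+M')v}{r^3}.$$
These extend smoothly to $r=0$, with values $D^2g_\zeta(0)(v,\cdot)$ and $-\frac1{12}D^3g_\zeta(0)(v,v,v)$. By Lemma 3.1(a), for small $r_0$ the map $\zeta\mapsto(M,S,q)$ is uniformly a submersion on $\mathcal Z$. So on $\{\zeta\in\mathcal Z,\ z\in\mathbb D\}$, the vector $(z,M,S,q)$ has bounded density and bounded support.

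Let $\Omega$ be the set of $(z,M)$ with $z\in\mathbb D$, $\|M\|\le C$ and $|\langle\nu,Me_1\rangle|\le\varepsilon$. Define $\Omega'$ in the same way using the second basis. Put
$$p=z+\tfrac r2Mv,\qquad p'=z'-\tfrac r2M'v,$$
so that $p'-p=r^3q$. A change of variables bounds $\mathbb P(E\cap E')$ by $Cr^{-N^2-3N}$ times the measure of the part of $\Omega\times\Omega'$ where $|p-p'|\le Cr^3$ and $\|M-M'\|\le Cr$.

Partition the $(p,M)$ space into products of cubes of sides $r^3$ and $r$. Each cell is paired with boundedly many cells. By Cauchy–Schwarz, it suffices to bound the sum of the squared measures of the cells of $\Omega$, and likewise of $\Omega'$. The two cases differ only by a sign. It is therefore enough to show that the pairs $(z,M),(\tilde z,\tilde M)\in\Omega$ with
$$\|M-\tilde M\|\le Cr,\qquad|z-\tilde z\pm\tfrac r2(M-\tilde M)v|\le Cr^3\tag{4}$$
have measure at most $Cr^{N^2+3N}\varepsilon^2r^{-1}\log(1/r)$.

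*Counting these pairs.* The count is in the spirit of Córdoba's Kakeya estimate [13]. Fix $\tilde z$ and the columns $Me_j,\tilde Me_j$ for $j\ge2$. These variables range over a set of measure at most $Cr^{N^2-N}$, and they determine $\tilde\nu$. Write
$$a=Me_1,\qquad\tilde Me_1=a+rh+r^2h',\qquad h\in r\mathbb Z^N,\quad|h|\le C,\quad h'\in[0,1)^N.$$
Integration in $\tilde Me_1$ becomes $r^{2N}\sum_h\int dh'$.

For each $h$, (4) confines $z$ to a ball of radius $Cr^3$ that does not depend on $a$ or $h'$. Fix $z$ in this ball, which fixes $\nu$. Put $\rho=\max(\varepsilon,r^2)$. The admissible $h'$ have measure at most $C\varepsilon/\rho$, and there are none unless
$$|\langle\nu,a\rangle|\le\varepsilon,\qquad|\langle\tilde\nu,a\rangle+r\langle\tilde\nu,h\rangle|\le C\rho.$$
Such $a$, with $|a|\le C$, have measure at most
$$C\varepsilon\min\Big\{1,\frac{\rho}{r|\langle\tilde\nu,h\rangle|}\Big\}.$$
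Indeed, suppose $r|\langle\tilde\nu,h\rangle|$ exceeds a large multiple of $\rho$. The existence of such an $a$ then forces the component of $\tilde\nu$ orthogonal to $\nu$ to have length at least $cr|\langle\tilde\nu,h\rangle|$.

The total measure is thus at most
$$Cr^{N^2-N}\,r^{2N}\,r^{3N}\,\frac{\varepsilon^2}{r}\sum_h\min\{r^{-1},|\langle\tilde\nu,h\rangle|^{-1}\}.$$
The sum is at most $Cr^{-N}\log(1/r)$. This proves (3).

Finally, let $Z$ be the average over $y_0$ of $U\mathbf 1_{\{y_{n-k}\in V\}}\mathbf 1_E$. By (2), (3) and $s>1$, we have $\mathbb EZ\ge c\varepsilon$ and $\mathbb EZ^2\le C\varepsilon^2$. Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c_1$. ∎

### 3.3 Contraction by small changes of the input

A *$b$-path* of length $n$ is an orbit for the modified inputs $\xi_t+\eta_t$, $0\le t<n$, where $|\eta_t|\le e^{-b}$. Each $\eta_t$ may depend on all of $\xi_0,\dots,\xi_{n-1}$.

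**Theorem 2 (Contraction in logarithmic time).** *Under the hypotheses of Theorem 1, there are an integer $K\ge1$ and $C_1\ge2$ with the following property. For all large integers $b$, all $m\ge2$ and all $y\in WX$, there is a $b$-path of length $mKb$ from $y$ which, with probability at least $1-1/m$, satisfies*
$$\|J_{s,t}\|\le\exp\Big(C_1b\log m-\frac{t-s}{2K}\Big)\qquad(0\le s\le t\le mKb).$$

**Proof.** For a path of length $n$, put $\phi_i=\log\|\wedge^iJ_{0,n}\|$ and $\phi_0=0$. By (1),
$$-C\sum_{t<n}(1+|\xi_t|)\le\phi_i\le Cn.\tag{5}$$

Call $\ell=(\ell_1,\dots,\ell_N)$ *attainable* if for every $\varepsilon>0$ there is $K$ with the following property. For all large $b$, uniformly in $\mathcal N$, from every $y\in WX$ there is a $b$-path of length $Kb$ with $\mathbb E\phi_i\le Kb(\ell_i+\varepsilon)$ for all $i$. Put $\ell_0=0$.

The $\phi_i$ are subadditive under concatenation. Concatenate many paths and apply Chebyshev's inequality to the resulting martingale differences, using (5). This shows that we may take $K$ arbitrarily large and also require that the path is *good*, meaning
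$$\phi_i\le Kb(\ell_i+\varepsilon)\quad\text{for all }i,$$
with probability at least $1-\varepsilon$.

*Step 1: volume contracts.* This is an entropy argument of the kind used in [14]. Let $\mathsf h$ denote differential entropy along an unperturbed orbit. Since $F$ is injective,
$$\mathsf h(F(z_t))=\mathsf h(z_t)+\mathbb E\log|\det DF(z_t)|.$$
The entropy power inequality [15] gives
$$e^{2\mathsf h(z_{t+1})/N}\ge e^{2\mathsf h(F(z_t))/N}+e^{2\mathsf h(\xi_{t+1})/N}.$$
As $F(z_t)$ lies in $\mathbb B$, its entropy is bounded above. Hence $\mathsf h(z_{t+1})\ge\mathsf h(F(z_t))+c$. Also $|\mathsf h(z_t)|\le C$. Summing gives $\mathbb E\phi_N\le C-cn$. So some $\ell$ with $\ell_N<0$ and $\ell_1=\dots=\ell_{N-1}>0$ is attainable.

*Step 2: a tangency lowers one coordinate.* Let $\ell$ be attainable, let $1\le i<N$, and suppose
$$\Delta=\ell_i-\tfrac12(\ell_{i-1}+\ell_{i+1})>0.$$
We show that lowering $\ell_i$ by $c_1\Delta/4$ preserves attainability.

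Use three consecutive intervals, of lengths $Kb$, $n+1$ and $Kb$, where $n=3bL+k$. On the first, follow a path as above, with Jacobian $J'$. For each $z\in\mathbb D$, consider the corresponding path on the third interval that starts from $F(z)$. Let $J''(z)$ be its Jacobian multiplied on the right by $DF(z)$, and let $G$ be the set of $z$ for which it is good. With probability at least $1-2\varepsilon$, the set $G$ fills at least half of $\mathbb D$.

Let $e$ be a top left singular vector of $\wedge^iJ'$, and let $\omega(z)$ be a top right singular vector of $\wedge^iJ''(z)$. Both can be taken decomposable. These data are independent of the inputs of the middle interval. Apply Lemma 3.3 there, with the displacement serving as the first perturbation $\eta_t$. For small $\varepsilon$, with probability at least $c_1/2$ we obtain a path whose outer parts are good and which has a tangency of any prescribed accuracy $\varepsilon_0$.

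For any matrix $J$, the second singular value of $\wedge^iJ$ is at most
$$\big(\|\wedge^{i-1}J\|\,\|\wedge^{i+1}J\|\big)^{1/2}.$$
Split each of $\wedge^iJ'$ and $\wedge^iJ''$ into its leading rank-one part and a remainder. In the full product, the term with both leading parts carries the factor $\varepsilon_0$. Each other term contains a remainder. For small $\varepsilon_0$, the whole path therefore satisfies
$$\phi_i\le Kb(2\ell_i-\Delta+2\varepsilon)+Cb.$$
It also satisfies $\phi_j\le2Kb(\ell_j+\varepsilon)+Cb$ for every $j$.

If the construction fails, make no perturbation in the middle interval, and continue from the resulting point. This default path has good outer parts except on an event of probability at most $2\varepsilon$. On that event use (5). Altogether,
$$\mathbb E\phi_j\le2Kb\big(\ell_j-\tfrac14c_1\Delta\mathbf 1_{\{j=i\}}+C_\ell\,\varepsilon\big)+Cb.$$
Pad the length to $(2K+3L+1)b$. Taking $\varepsilon$ small and $K$ large proves the assertion of Step 2.

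*Step 3: iteration.* Start with the vector of Step 1. Go cyclically through $i=1,\dots,N-1$, applying Step 2 whenever $\Delta>0$. The vectors decrease and keep $\ell_i\ge i\ell_N/N$, so they converge. The limit is convex in $i$, and thus its first coordinate is at most $\ell_N/N<0$. After finitely many steps we therefore have an attainable vector with $\ell_1<0$. Hence there are $K$ and $b$-paths of length $Kb$ with $\mathbb E\phi_1\le-b$.

Concatenate $m$ such paths, and let $X_j$ be $\phi_1/b$ for the $j$th. By (5), these variables are bounded above and have bounded conditional second moments. So for a constant $p>0$,
$$\mathbb E\big[e^{p(X_j+1/2)}\mid\text{earlier inputs}\big]\le1.$$
By Markov's inequality and a union bound, with probability at least $1-1/m$ every sum of consecutive terms $X_j+\frac12$ is at most $3p^{-1}\log m$. Incomplete blocks at the ends of $[s,t)$ contribute at most $Cb$. ∎

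### 3.4 Replacing changes of the input by a change of the weights

**Theorem 3 (Imitation by the weights).** *There is $C_2$ with the following property. Let $\kappa\ge1$ be an integer, let $d\ge C_2\kappa$, and let $(W,AA^{\mathsf T})\in\mathcal N$. Let $Y$ be a $C^2$ map from the ball of radius $e^{-b/2}$ about $A$ into $WX$, with second derivative bounded by $e^{b/10}$. Consider a $b$-path of length $n=\kappa b$ from $Y(A)$, with Jacobians $J_{s,t}$.*

*With probability tending to $1$ as $b\to\infty$, we have $\max_{t<n}|u_t|\le\log b$, and there is $A_1$ with $\|A_1-A\|\le e^{-0.9b}$ for which the following holds. Let $\tilde J_{s,t}$ be the Jacobians along the unperturbed orbit of the network $(W,A_1)$ from $Y(A_1)$. If $\rho\ge1$, $0<\gamma\le1$ and $\|J_{s,t}\|\le e^{\rho b-\gamma(t-s)}$ for all $s\le t$, then*
$$\|\tilde J_{s,t}\|\le e^{(N+1)\rho b-\gamma(t-s)}\qquad\text{for all }s\le t.$$
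*For fixed $d$ and $\kappa$, the convergence of the probability is uniform in $W$, $A$, $Y$ and the path.*

**Proof.** We shadow the path together with a frame. Put $Q_0=I$ and
$$DF(z_t)Q_t=Q_{t+1}T_t,$$
where $Q_{t+1}$ is orthogonal and $T_t$ is upper triangular with positive diagonal. Near $(y_t,Q_t)$, use the coordinates $(y_t+v_t,\,Q_te^{w_t})$, with $w_t$ skew-symmetric. Let $\mathsf A_t$ be the derivative of one step in these coordinates.

With probability tending to $1$, the following three statements hold.

* $|u_t|\le\log b$ for all $t<n$.
* $\sum_{t<n}|\xi_t|\le Cn$.
* Every subinterval of $[0,n)$ of length $\sqrt b$ contains $k+1$ consecutive times, at the first $k$ of which the path spells a word of $\mathcal Z$.

For the third statement, one large input sends all of $\mathbb B$ close to $W(1,\dots,1)^{\mathsf T}$. The next $k$ inputs can steer the orbit of that point through an interior point of $\mathcal Z$. This gives a fixed open set of input blocks that works for every $b$-path when $b$ is large. Disjoint blocks are independent, so the failure probability is at most $Cne^{-c\sqrt b}$.

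By (1), the norms of $\mathsf A_t^{\pm1}$, and the second derivatives of a step near the path, are at most $e^{C(1+|\xi_t|)}\le b^C$.

*Step 1: few directions are hard to correct.* On sequences $V_t=(v_t,w_t)$, $1\le t\le n$, with $V_0=0$ and the Euclidean norm, define
$$(\mathsf LV)_{t+1}=V_{t+1}-\mathsf A_tV_t.$$
This square matrix has determinant $1$. Hadamard's inequality gives
$$\det(I+\mathsf L\mathsf L^{\mathsf T})\le\exp\Big(C\sum_{t<n}(1+|\xi_t|)\Big)\le e^{Cn}.$$
So the singular values exceeding $1$ have product at most $e^{Cn}$. Consequently at most $C\kappa$ singular values are below $e^{-b/30}$. Let $\mathcal S$ be the span of their left singular vectors.

*Step 2: the input acts on each of these directions.* For a unit vector $\psi\in\mathcal S$, let $\chi_t\in\mathbb R^N$ be the $v$-component of $\mathsf A_t^{\mathsf T}\psi_{t+1}$. We claim that
$$|\chi|\ge e^{-o(b)}.\tag{6}$$
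We have $|\psi_t-\mathsf A_t^{\mathsf T}\psi_{t+1}|\le e^{-b/30}$, and $|\psi_t|\ge n^{-1/2}$ at some time. Hence $|\psi_t|\ge e^{-o(b)}$ at all times within $2\sqrt b$ of that one.

In this range choose times $\tau,\dots,\tau+k$ as in the third statement above. Variations $\beta_t$ of the inputs at these times vary $z_\tau,\dots,z_{\tau+k}$ freely. By Lemma 3.1(a), they vary $(z_{\tau+k},Q_{\tau+k})$ freely. So they can produce any unit variation $V$ at time $\tau+k+1$, with $|\beta|\le b^C$. Summation by parts gives
$$\langle\psi_{\tau+k+1},V\rangle=\sum_{t=\tau}^{\tau+k}\langle\chi_t,\beta_t\rangle+O(b^Ce^{-b/30}).$$
Taking $V$ parallel to $\psi_{\tau+k+1}$ proves (6).

*Step 3: the weights supply the correction.* The gradient of each coordinate of $Y$ at $A$ is an $N\times d$ matrix. Let $H\subset\ker A$ be the subspace orthogonal to all rows of these matrices, and let $P$ be the orthogonal projection onto $H$. Then $\dim H\ge d-N-N^2$. We use changes $B$ of $A$ with $B=BP$. They satisfy $DY(A)B=0$.

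The vectors $Pu_t$ are independent standard Gaussians in $H$. They are independent of all the $\xi_t$, and hence of the path and of $\mathcal S$.

As $\psi$ ranges over $\mathcal S$, the $N$ coordinate sequences of $\chi$ lie in a subspace of $\mathbb R^n$ of dimension at most $CN\kappa$. Choose $C_2$ so that this is at most $\dim H$. On that subspace, $a\mapsto\sum_ta_tPu_t$ is a Gaussian matrix of bounded size. Its least singular value exceeds $1/b$ with probability tending to $1$. By (6),
$$\Big\|\sum_t\chi_t(Pu_t)^{\mathsf T}\Big\|\ge e^{-o(b)}|\psi|\qquad(\psi\in\mathcal S).\tag{7}$$

Consider the enlarged operator
$$\widehat{\mathsf L}(V,B)=\mathsf LV-\big(\mathsf A_t(Bu_t,0)\big)_{0\le t<n}.$$
Let $\psi$ be any unit vector. If its component orthogonal to $\mathcal S$ has length at least $e^{-b/30}$, then $|\mathsf L^{\mathsf T}\psi|\ge e^{-b/15}$. Otherwise, (7) shows that the $B$-component of $\widehat{\mathsf L}^{\mathsf T}\psi$ has length at least $e^{-o(b)}$. Thus $\widehat{\mathsf L}$ has a right inverse $\mathsf G$ of norm at most $e^{b/15}$.

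*Step 4: the nonlinear equations.* Put $\Xi=(V,B)$. The equations for an exact orbit with frames, for the weights $A+B$ and starting from $(Y(A+B),I)$, have the form
$$\widehat{\mathsf L}\,\Xi+\mathsf R(\Xi)=0.$$
Here $|\mathsf R(0)|\le b^Ce^{-b}$. On the ball $|\Xi|\le e^{-0.9b}$, the Lipschitz constant of $\mathsf R$ is at most $b^Ce^{b/10-0.9b}$, because $DY(A)B=0$. So $\Xi\mapsto-\mathsf G\mathsf R(\Xi)$ is a contraction of this ball. Its fixed point gives $A_1=A+B$.

*Step 5: the norms.* The diagonal entries of the $T_t$ are at least $b^{-C}$. Those of the new factors $\tilde T_t$ differ from them by at most $b^Ce^{-0.9b}$. Hence, on any interval,
$$\prod_{s\le r<t}(\tilde T_r)_{jj}\le2\prod_{s\le r<t}(T_r)_{jj}\le2\|J_{s,t}\|.$$
An entry of $\tilde T_{t-1}\cdots\tilde T_s$ is a sum over at most $(n+1)^N$ monotone sequences of indices. Each term consists of at most $N$ diagonal runs and fewer than $N$ bounded off-diagonal factors. Therefore $\|\tilde J_{s,t}\|\le b^Ce^{N\rho b-\gamma(t-s)}$, which proves the theorem. ∎

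### 3.5 Proof of Theorem 1

Put $\gamma=1/(2K)$ and $R=\lceil(N+1)C_1\log m\rceil$. Fix $m$ so large that
$$m\ge400R^2,\tag{8}$$
and let $d\ge d_0=\lceil C_2mK\rceil$. Fix $(W,A_0)\in\mathcal P$ and an open ball $\mathcal V$ about $A_0$ with $\{W\}\times\mathcal V\subset\mathcal P$. The main task is to prove
$$\inf_{A\in\mathcal V}\operatorname{diam}\mathcal E((W,A),\bar u)=0\quad\text{almost surely}.\tag{9}$$

Given times $t_0\le t$, let $Y(A',y)$ be the state at time $t$ of the network $(W,A')$ started from $y$ at time $t_0$. Say that $A$ has *level $b$ at time $t$* if, for some $t_0<t$ and all $\|A'-A\|\le e^{-b/2}$:

* $\operatorname{diam}Y(A',\mathbb B)\le e^{-5Rb}$;
* the first two derivatives of $A'\mapsto Y(A',0)$ are bounded by $e^{b/10}$.

*Step 1: raising the level.* Suppose $A$ is determined by the inputs before $t$ and has level $b$ at time $t$, with $b$ large. Apply Theorems 2 and 3 to the next $n=mKb$ inputs. With conditional probability at least $\frac12$, these inputs have norm at most $\log b$, and we obtain $A_1$ within $e^{-0.9b}$ of $A$ whose orbit from $Y(A_1,0)$ satisfies
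$$\|\tilde J_{s,s'}\|\le e^{Rb-\gamma(s'-s)}.$$
We claim that $A_1$ then has level $b'=40Rb$ at time $t+n$.

Change each factor of $\tilde J_{s,s'}$ by at most $e^{-2Rb}$. Expanding the product bounds its norm by
$$e^{Rb}(e^{-\gamma}+e^{-Rb})^{s'-s}\le2e^{Rb-\gamma(s'-s)}.\tag{10}$$
Let $\|A'-A_1\|\le e^{-20Rb}$ and $y\in\mathbb B$. At time $t$, the point $Y(A',y)$ is within $2e^{-5Rb}$ of $Y(A_1,0)$. The difference between the two subsequent orbits evolves by averaged Jacobians, with forcing at most $Ce^{-20Rb}\log b$. By induction and (10), this difference stays below
$$2e^{Rb}\big(2e^{-5Rb}+Cne^{-20Rb}\log b\big)\le e^{-3Rb}.$$

So (10) applies along and between all these orbits. At time $t+n$, the diameter is at most $e^{-\gamma n}=e^{-mb/2}$. By (8), this is at most $e^{-5Rb'}$. The variational equations bound the first derivative in $A'$ by $b^Ce^{Rb+b/10}$. They bound the second by $b^Ce^{3Rb+b/5}$. Both are at most $e^{4Rb}=e^{b'/10}$, which proves the claim.

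*Step 2: the time needed to reach a level.* Let $b_j=(40R)^jb_0$ and $n_j=mKb_j$. Choose $b_0$ so large that Step 1 applies and $\sum_je^{-b_j/2}$ is less than the radius of $\mathcal V$.

Since $A_0$ is onto, there is a bounded open set of inputs $u$ for which $y\mapsto F(y+A'u)$ is $\frac12$-Lipschitz on $\mathbb B$ for all $A'$ near $A_0$. Along a run of such inputs, the first two derivatives in $A'$ stay bounded. For large $b_0$, a sufficiently long run therefore gives $A_0$ level $b_0$. The waiting time for this run has finite mean $\tau_0$.

To reach level $b_{j+1}$, first reach level $b_j$ and then attempt Step 1. After a failure, start afresh from $A_0$. All matrices so obtained lie in $\mathcal V$. By Wald's identity, the expected completion times satisfy
$$\tau_{j+1}\le2(\tau_j+n_j).$$
Since $n_j\ge40n_{j-1}$, it follows that $\tau_{j+1}\le3n_j$ for large $j$.

*Step 3: a positive fraction of times.* Repeat the procedure for level $b_{j+1}$ indefinitely. The gaps between completions are independent and identically distributed. They are at least $n_j$ and have mean at most $3n_j$.

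At each completion, some $A\in\mathcal V$ has compressed $\mathbb B$ to diameter at most $e^{-\gamma n_j}$. By (1), the diameter remains at most $e^{-\gamma n_j/2}$ for the next $cn_j$ steps. Such times therefore have lower density at least $c/3$, independently of $j$.

Let $\mathcal D_t$ be the infimum in (9) for the encoding at time $t$. The diameter of the encoding is an infimum of continuous functions, so $\mathcal D_t$ is measurable. The process $(\mathcal D_t)$ is stationary and ergodic. Hence
$$\mathbb P(\mathcal D_0\le Ce^{-\gamma n_j/2})\ge c/3\quad\text{for all large }j,$$
and so $\mathbb P(\mathcal D_0=0)>0$. Since $\mathcal D_{t+1}\le C\mathcal D_t$, this event is shift-invariant up to a null set. It therefore has probability $1$, which proves (9).

*Step 4: category and continuity.* Apply (9) to a countable dense set of $(W,A_0)$ and to balls of rational radii. Almost surely, each open set
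$$\{\alpha\in\mathcal P:\operatorname{diam}\mathcal E(\alpha,\bar u)<1/l\},\qquad l\ge1,$$
is dense. Their intersection is the set where the ESP holds, and it is a dense $G_\delta$ by Baire's theorem.

A Hausdorff limit of singletons is a singleton. So continuity at $\alpha$ implies the ESP at $\alpha$. Conversely, the ESP implies continuity, because the encoding is upper semicontinuous [1, Theorem 2].

*Step 5: measure.* Fix $\alpha\in\mathcal P$ and two distinct starting points in $WX$. Lemma 3.2 gives a constant $C'$ such that, for every $j$ and $a>0$,
$$c\le\mathbb EU_j\le\mathbb P(|y_{jL}-y'_{jL}|\ge a)+C'a^s.$$
Take $a$ small. By stationarity, the decreasing sets whose intersection is $\mathcal E(\alpha,\bar u)$ have diameter bounded below, with probability bounded below. So the ESP fails with positive probability. As it is shift-invariant, it fails almost surely. Fubini's theorem gives the assertion about measure.

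Steps 4 and 5 apply equally with $W$ fixed. ∎

### 3.6 Networks that satisfy the hypotheses

**Proposition 3.4.** *Condition (H) is open, and it holds for every nonzero multiple of an orthogonal matrix without zero entries. If $H_N$ is the Sylvester–Hadamard matrix of order $N=2^j$, then*
$$\lambda(\sqrt N\,H_N,\,N^2I)\ge\tfrac12\log N-C$$
*for an absolute constant $C$. In particular, Theorem 1 applies to these networks for large $N$.*

**Proof.** The proof of Lemma 3.1 gives a point of submersion at which the product is a positive multiple of $I$. This shows that (H) is open.

Let $O$ be orthogonal without zero entries, and let $S$ be the semigroup generated by the matrices $OD$. Positive powers of $O$ accumulate at $I$, so the closure of $S$ in $GL_N$ is a group. Let $E_{11}$ be the first diagonal matrix unit. Since $O^{-1}E_{11}O$ has no zero entries, the diagonal matrices and the matrices $D^{-1}O^{-1}E_{11}OD$ span all matrices. Hence the closure of $S$ contains $GL_N^+$.

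The maximal rank argument of Lemma 3.1, applied to linear parts with the same spanning set, shows that products of some fixed length cover an open subset of $GL_N^+$. Choose an element of $S$ whose inverse lies in that subset. Multiplying by it gives (H). Positive scalars are absorbed into the $D$.

Now let $W=\sqrt NH_N$ and $\Sigma=N^2I$. In the rest of the proof, constants are absolute. Given the past, the coordinates of $z_t$ are independent, with densities at most $C/N$. Since $|Wx|\le N^{3/2}$, at least three quarters of their means lie in $[-2N,2N]$. Therefore, conditionally on the past,
$$\mathbb P\Big(\min_{j\ne i}|z_{t,j}|>a\Big)\le e^{-ca}\qquad(a>0).$$
If $I_t$ minimizes $|z_{t,j}|$, it follows that $\mathbb E|z_{t,I_t}|\le C$ and $\mathbb P(I_t=i\mid\text{past})\le C/N$.

Let $v_{t+1}=WD(z_t)v_t$ with $v_0\ne0$, and put $\mu_t=\|D(z_t)v_t\|_\infty$. Suppose $|v_{t+1,i}|\le\varepsilon\sqrt N\mu_t$ with $\varepsilon\le\frac12$. Then, for some $j$, the number $\log\operatorname{sech}^2z_{t,j}$ lies in an interval of length $C\varepsilon$ determined by the past and the other coordinates. For each $j$, this has probability at most $C\sqrt\varepsilon/N$. Hence
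$$\mathbb E\log^+\big(\sqrt N\mu_t/|v_{t+1,i}|\big)\le C\quad\text{for every }i.$$
The bound on the conditional law of $I_{t+1}$ gives the same estimate for $i=I_{t+1}$. For this index, $\mu_{t+1}\ge e^{-2|z_{t+1,i}|}|v_{t+1,i}|$. Thus
$$\mathbb E\log\mu_{t+1}\ge\mathbb E\log\mu_t+\tfrac12\log N-C,$$
and the bound on $\lambda$ follows. ∎

## 4. Significance, Limitations and Discussion

For the networks of Theorem 1, chaos offers no alternative route to parameter-related stability. Wherever the encoding contains more than one state, an arbitrarily small change of the weights collapses it to a point. The equivalence between stability and memory-loss, known for inputs, thus holds for the weights of these networks as well.

The theorem also bears on the edge-of-criticality. For a fixed typical input, the boundary of the set of weights with the ESP contains the whole open set $\mathcal P$, so it is not a hypersurface. The parameter-encoding map is discontinuous at Lebesgue almost every point of $\mathcal P$. By [1, Theorem 3], its finite-time approximations fail to be equicontinuous at those points. In particular, the residual continuity of pullback attractors [4] cannot be improved to continuity almost everywhere, even for these finite-dimensional analytic families.

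The exceptional weights depend on the realization of the input, and a random choice with a density misses them. They are therefore not a design method for unseen inputs. They show that generic weights and randomly chosen weights can have opposite stability properties.

The proof has three main limitations. It uses Gaussian input, it uses condition (H), and it requires $d\ge d_0$, where $d_0$ depends on the network and has not been estimated. The many parameters are what allow the contraction gained at one scale to pay for the precision needed at the next. Whether a single parameter, such as the scaling of the reservoir matrix, can produce the same phenomenon is not settled here.
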